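# The exact distribution-free rate of convergence to the Bayes posterior for every calibrated link

Claude

*Autonomous unpublished manuscript*

## Abstract

A classification calibrated loss comes with a link $f$ that turns a linear score into a posterior probability. Suppose that $f$ is known and that the true posterior is $f(w^{*\top}x)$, with no condition on $w^*\in\mathbb R^d$ or on the law of $x$. The standard guarantee from $m$ examples, in squared Hellinger distance, is of order $d\ln(m/d)/m$. We determine the minimax rate, up to universal constants, for every continuous nondecreasing link with limits $0$ and $1$. For $4\le d\le m$ and failure probability $\delta\le1/8$, it is

$$\min\Big\{1,\ \frac{d\ln M_f(m/d)+\ln(1/\delta)}{m}\Big\},$$

where $M_f$ is an explicit one-dimensional index that measures the sharpest step of $f$. The parametric rate holds exactly when $f$ satisfies a doubling condition. This covers the link of the calibrated Hinge loss and other heavy-tailed links whose log-likelihood is not concave. Other links force a factor $\ln(m/d)$ or $\ln\ln(m/d)$. Our estimator returns a linear classifier. We do not claim that it runs in polynomial time.

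## 1 Introduction

Calibrated losses are used in large scale classification because their scores estimate posteriors, and so promise convergence to Bayes rule. This is the motivation of Stochastic Low-Rank Newton Descent (SLND) [1], which minimizes such losses without a regularization term, among them a calibrated version of Hinge loss. The analysis in [1] bounds the decrease of the training risk. It leaves open the statistical question: for a given calibrated link, with no control on the features or on the norm of the classifier, how many examples does it take to reach the Bayes posterior?

A first line of work obtains the parametric rate $d/m$ by restricting the problem. It assumes bounded scores, with a constant exponential in the bound for the logistic loss [2], or moment and regularity conditions on the features [3, 4].

A second line assumes nothing on the features and relies on Vapnik–Chervonenkis (VC) theory. The closest result is that of Baraud and Chen [5], built on the ρ-estimators of [6]. For monotone links with values in $(0,1)$, it gives the rate $(d\ln(em/d)+\ln(1/\delta))/m$, and it also tolerates misspecification.

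The logarithm in such bounds is known to be necessary under bounded label noise [7] and for some VC-subgraph classes [8]. It can be removed for noiseless halfspaces [9], and, by convexity, for mixtures of given densities [10]. To our knowledge, it was not known which links require it.

We answer this question for every link, assuming that the link is known and the model is well specified. The contributions are:

(i) upper and lower bounds that match up to constants independent of the link (Theorem 6);

(ii) a necessary and sufficient condition for the parametric rate, which the calibrated Hinge link satisfies (Corollary 7);

(iii) a local entropy bound for monotone functions of a linear score, valid for every set of features and requiring no concavity (Lemma 4 and Proposition 5).

Section 2 defines the step index and Section 3 presents the estimator. Section 4 evaluates the index on examples. Section 5 proves the entropy bound and states the theorem, and Section 6 concludes. The Appendix proves the theorem.

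## 2 Calibrated risks

A calibrated loss is convex, differentiable and of the form $F(z)=-z+\int f$. We call *link* any continuous nondecreasing $f:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. The symmetry required in [1] will not be needed. The logistic loss and the calibrated Hinge loss $\max\{0,-z\}-\ln(2+|z|)$ have links

$$f^{\rm log}(z)=\frac1{1+e^{-z}},\qquad f^{\rm hinge}(z)=\frac{1+\max\{0,z\}}{2+|z|}.$$

For $z<0$, $\ln f^{\rm hinge}(z)=-\ln(2-z)$ is strictly convex. The log-likelihood of this model is therefore not concave.

Write $p_w(x)=f(w^\top x)$. We observe $m$ independent examples $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$, with $x_i\sim\mu$ and $\Pr(y_i=1\mid x_i)=p_{w^*}(x_i)$. Both $\mu$ and $w^*$ are unknown and arbitrary. Posteriors are compared in squared Hellinger distance:

$$h^2(p,q)=1-\sqrt{pq}-\sqrt{(1-p)(1-q)},\qquad H^2(p,q)=\mathbb E_{x\sim\mu}\,h^2(p(x),q(x)).$$

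Both $h$ and $H$ satisfy the triangle inequality, and $h^2(p,q)\le|p-q|\le\sqrt2\,h(p,q)$.

The minimax rate $\mathcal R_f(m,d,\delta)$ is the infimum of the $\varepsilon$ for which some estimator $\hat p$ satisfies $\Pr(H^2(p_{w^*},\hat p)>\varepsilon)\le\delta$ for all $\mu$ and $w^*$. The estimator may be randomized and need not belong to the model. Throughout, $c$ and $C$ denote positive universal constants, and $v(p)=p(1-p)$.

**Definition (step index).** Let $M\ge2$ and $N\ge1$. The link has a *step of order $M$ at resolution $N$* if there are $z,t\in\mathbb R$ such that $a=|f(z+t)-f(z)|$ and $v=v(f(z))$ satisfy

$$0<a\le v,\qquad |f(z)-f(z-Mt)|\le a/M,\qquad Na^2\ge Mv. \tag{1}$$

The *step index* $M_f(N)$ is the supremum of these orders, or $2$ if there is no step.

In words, $f$ moves by $a$ on one side of $z$, but $M$ times less over an $M$ times longer interval on the other side. The last condition makes the move detectable with about $N/M$ examples. It also gives $M_f(N)\le\max\{2,N/4\}$.

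We need some auxiliary quantities. For $p,q\in[0,1]$ and $\bar p=(p+q)/2$, let

$$u(p,q)=\frac{q-p}{2v(\bar p)}=\frac{q-p}{p+q}+\frac{q-p}{2-p-q},\qquad \lambda(p,q)=v(\bar p)\,u(p,q)^2=\frac{(q-p)^2}{4v(\bar p)}.$$

Both are $0$ when $p=q$. The function $u$ is antisymmetric, nondecreasing in $q$, and satisfies $|u|\le2$. The function $\lambda$ is Le Cam's divergence, and $h^2\le\lambda\le2h^2$. For $0<p<1$, let

$$\tau(p,q)=\min\{1,\ |q-p|/v(p)\},\qquad D(p,q)=v(p)\,\tau(p,q)^2,$$

and set $D(p,q)=0$ for $p\in\{0,1\}$. Since $v$ is concave and 1-Lipschitz,

$$\tfrac12v(p)\le v(\bar p)\le v(p)+\tfrac12|q-p|,\qquad\text{hence}\qquad \tfrac13\tau\le|u|\le2\tau\quad(0<p<1). \tag{2}$$

The quantity $D$ is a truncated version of $h^2$. It nearly ignores errors made where the label is almost deterministic.

## 3 TCP: Test, Correct, Project

### 3.1 Testing

For a subsample $S$, define the antisymmetric statistic

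$$T(w,w')=\sum_{(x,y)\in S}\Big(y-\frac{p_w(x)+p_{w'}(x)}2\Big)\,u\big(p_w(x),p_{w'}(x)\big).$$

Each term equals $(\ell'-\ell)/(\ell'+\ell)$, where $\ell$ and $\ell'$ are the probabilities that $w$ and $w'$ give to the observed label, and $0/0=0$.

TEST$(S)$ returns the first $w$, in a fixed enumeration of $\mathbb Q^d$, for which $\sup_{w'\in\mathbb Q^d}T(w,w')$ is within $1$ of its infimum. This is a variant of the ρ-estimator [6].

### 3.2 Learning from corrupted constraints

REPAIR$_k$ receives two lists of $n\ge3k$ closed convex subsets of $\mathbb R^d$. It cuts the first list into $3k$ blocks of $\lfloor n/(3k)\rfloor$ sets. For every choice of $2k$ blocks whose sets have a common point, it records the common point of least Euclidean norm. It returns the recorded point that lies outside the fewest sets of the second list, or $0$ if nothing was recorded.

### 3.3 The estimator

Let $C_0$ be a large universal integer, and put

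$$N=\frac md,\quad M=2M_f(N),\quad V=d\ln M+\ln\frac1\delta,\quad k=\lceil C_0V\rceil,\quad k'=C_0k,\quad n=\Big\lfloor \frac m5\Big\rfloor .$$

If $n<3k'$, return $0$. Otherwise take disjoint subsamples $S_1,\dots,S_5$ of size $n$, and give each example $x_j$ an independent threshold $c_j$, uniform on $[0,1]$.

1. **Test.** Compute $\hat w_i=$ TEST$(S_i)$ for $i=1,2,3$, and define
$$g_w(x)=\operatorname{median}\{2p_w(x)-1,\ p_{\hat w_1}(x),\ 2p_w(x)\}\in[0,1].$$

2. **Correct.** For $i=2,3$ and $x_j\in S_i$, form the set $\{w:g_w(x_j)\ge c_j\}$ if $g_{\hat w_i}(x_j)\ge c_j$, and the set $\{w:g_w(x_j)\le c_j\}$ otherwise. Run REPAIR$_k$ on these two lists to get $\tilde w$.

3. **Project.** For $i=4,5$ and $x_j\in S_i$, form the set $\{w:h^2(g_{\tilde w}(x_j),p_w(x_j))\le c_j\}$. Run REPAIR$_{k'}$ on these two lists and return its output $\hat w$.

Each of these sets confines $w^\top x_j$ to a closed, possibly empty, interval. It is therefore closed and convex.

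### 3.4 Remarks

TEST will be shown to be accurate on its own sample, and accurate on new points in the truncated sense of $D$. It may still err on unseen regions where labels are almost deterministic. Correction removes these errors, and projection turns the result back into a single linear classifier. Unlike SLND, TCP is designed for the number of examples only, with no attempt at speed.

## 4 Evaluation of the step index

### 4.1 Links without large steps

**Lemma 1.** *Let $M>M_f(N)$ and let $z$ satisfy $v=v(f(z))>0$. Put $\tau(\Delta)=\tau(f(z),f(z+\Delta))$ and $b=\min\{1,(Nv)^{-1/2}\}$. Then for all $\Delta\in\mathbb R$,*

$$\max\big\{\tau(-\Delta/M),\ \tau((1+1/M)\Delta)\big\}\le3M\,(\tau(\Delta)+b). \tag{3}$$

*Proof.* For all $z',t$, with $v'=v(f(z'))$, we have

$$\min\{v',\,|f(z'+t)-f(z')|\}\le M\,|f(z')-f(z'-Mt)|+\sqrt{Mv'/N}. \tag{4}$$

Indeed, if (4) failed, we could use continuity to shrink $t$ until $|f(z'+t)-f(z')|$ equals the left-hand side. This does not increase the right-hand side, so it would give a step of order $M$.

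Since $\tau\le1$, we may assume $b<1$ and $\tau(\Delta)<1/2$. The bound on $\tau(-\Delta/M)$ follows from (4) with $z'=z$ and $t=-\Delta/M$.

For the other bound, take $z'=z+\Delta$, $t=\Delta/M$ and $a'=|f(z'+t)-f(z')|$. Then $v/2\le v'\le3v/2$, so (4) gives

$$\min\{1,a'/v\}\le2M\tau(\Delta)+3\sqrt M\,b.$$

Finally, $\tau((1+1/M)\Delta)\le\tau(\Delta)+\min\{1,a'/v\}$. ∎

Call $f$ *doubling* if there is $K<\infty$ such that

$$\min\{v(f(z)),\ |f(z+t)-f(z)|\}\le K\,|f(z)-f(z-t)|\qquad\text{for all }z,t\in\mathbb R. \tag{5}$$

This is a truncated form of the quasisymmetry condition of Beurling and Ahlfors [11].

**Lemma 2.** *The function $M_f$ is bounded if and only if $f$ is doubling. Under (5), $M_f\le\max\{2,K\}$.*

*Proof.* Under (5), a step of order $M$ has $a\le Ka/M$, so $M\le K$.

Conversely, let $M>\sup_NM_f(N)$. Letting $N\to\infty$ gives (3) with $b=0$. Choose $l$ with $(1+1/M)^l\ge M$. Then

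$$\tau(t)\le(3M)^l\,\tau(t/M)\le(3M)^{l+1}\,\tau(-t).$$

Multiplying by $v(f(z))$ gives (5), which is trivial when $v(f(z))=0$. ∎

### 4.2 Three behaviours

**Bounded index.** Suppose that $0<f<1$, that the log-odds $\psi=\ln(f/(1-f))$ have $\psi'>0$, and that $1/\psi'$ is $L$-Lipschitz with $L\ge1$. Fix $z$, and put $\rho=1/\psi'(z)$ and $v=v(f(z))$.

Within distance $\rho/(2L)$ of $z$, we have $\psi'\in[2/(3\rho),2/\rho]$, so $\psi$ moves by at most $1$. There, $f'=v(f)\psi'$ lies in $[2v/(3e\rho),\,2ev/\rho]$. This gives (5) with constant $3e^2$ for $|t|\le\rho/(2L)$. For larger $|t|$, it gives $|f(z)-f(z-t)|\ge v/(3eL)$. Hence $M_f\le3e^2L$.

The calibrated Hinge link has $1/\psi'=1+|z|$, and the logistic link has $1/\psi'=1$. The probit, Cauchy and Student links also qualify, because $(1/\psi')'=1-2f-v(f)f''/f'^2$ is bounded for each of them.

**Polynomial index.** Suppose that $f$ equals a constant in $(0,1)$ on $[z-\ell,z]$ and is affine with positive slope on $[z,z+\ell]$. Taking $t=\ell/M$ in (1) shows that $M_f(N)$ is at least of order $N^{1/3}$. Hence $\ln M_f(N)\asymp\ln N$ for large $N$.

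**Polylogarithmic index.** The link $f(z)=\frac12(1+\operatorname{sgn}(z)e^{-1/|z|})$ is symmetric, smooth and strictly increasing. We show that $\ln M_f(N)\asymp\ln\ln N$ for large $N$.

The choice $1/z=(M+1)\ln(M+1)$, $t=z/M$ satisfies (1) as soon as $N\ge(M+1)^{2(M+1)}$. This gives the lower bound.

At points $|z|\ge1$, (5) holds with an absolute constant, since $f'\asymp z^{-2}$ within distance $|z|/2$ of $z$ and $v(f(z))\le1/|z|$. A step of large order $M$ therefore has $|z|<1$, and (1) forces $a\ge N^{-1/2}$ and $|t|\le3/M$. So one of $z$, $z+t$ has modulus at least $2/\ln N$.

If $M\ge18\ln^2N$, the interval $[z-|t|,z+|t|]$ then avoids $(-1/\ln N,1/\ln N)$. On that interval $|(\ln f')'|\le3\ln^2N$, so $f'$ varies by a factor at most $e$. This contradicts (1).

## 5 Theoretical convergence analysis

VC entropy bounds lose no logarithm when the functions near the truth share a small pointwise envelope [12]. With arbitrary features there need not be one. We show that $M^{O(d)}$ envelopes suffice. The proof combines the random sampling idea of Clarkson and Shor [13] with a volume inequality.

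### 5.1 Removing one slab

**Lemma 3.** *Let $B\subset\mathbb R^d$ be a closed ball centred at $0$. Let $P=\{\zeta\in B:|a_i^\top\zeta|\le1\text{ for }i=1,\dots,l\}$, and let $P_i$ be the same body without constraint $i$. Then*

$$\sum_i\Big(1-\frac{\operatorname{vol}P}{\operatorname{vol}P_i}\Big)\le d.$$

*Proof.* Only indices with $\operatorname{vol}P<\operatorname{vol}P_i$ matter. For them, $a_i\ne0$ and $a_i\ne\pm a_j$ for $j\neq i$. Let

$$\varphi_i(s)=\operatorname{vol}_{d-1}\big(P_i\cap\{a_i^\top\zeta=s\}\big)/\|a_i\|.$$

This function is even, and log-concave by Brunn's theorem. So it is largest at $0$, and $\varphi_i(1+s)\varphi_i(0)\le\varphi_i(1)\varphi_i(s)$ for $s\ge0$. Since $\operatorname{vol}P=2\int_0^1\varphi_i\le2\varphi_i(0)$,

$$1-\frac{\operatorname{vol}P}{\operatorname{vol}P_i}=\frac{\int_1^\infty\varphi_i}{\int_0^\infty\varphi_i}\le\frac{\varphi_i(1)}{\varphi_i(0)}\le\frac{2\varphi_i(1)}{\operatorname{vol}P}.$$

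The two cones with apex $0$ and bases $P\cap\{\pm a_i^\top\zeta=1\}$ lie in $P$, and each has volume $\varphi_i(1)/d$. The cones of two distinct signed vectors $a,a'$ meet only inside the hyperplane $(a-a')^\top\zeta=0$. Hence $\sum_i2\varphi_i(1)/d\le\operatorname{vol}P$. ∎

### 5.2 Envelopes and local entropy

Let $(\Omega,\nu)$ be a finite measure space, let $\omega\mapsto a_\omega\in\mathbb R^d$ be measurable, and let $M\ge2$. Each $w\in\mathbb R^d$ defines a set and an enlargement of it:

$$A_w=\{\omega:a_\omega^\top w\ge1\}\ \subset\ A_w^+=\Big\{\omega:a_\omega^\top w\notin\Big(-M,\frac M{M+1}\Big)\Big\}.$$

**Lemma 4.** *Let $t>0$ and $0<\epsilon\le1$, and let $\mathcal W$ be a finite set of vectors with $\nu(A_w^+)\le t$. There is a set $U\subset\Omega$ with $\nu(U)\le16t/\epsilon$ such that $\nu(A_w\setminus U)\le4\epsilon t$ for at least a fraction $(44M^2)^{-d}$ of the $w\in\mathcal W$.*

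*Proof.* Fix a centred closed ball $B\supset\mathcal W$ of positive radius. Let $G$ be a Poisson process on $\Omega$ with intensity $(d/t)\nu$, and put

$$P_G=\{\zeta\in B:|a_\omega^\top\zeta|\le M\text{ for all }\omega\in G\}.$$

Let $q_G(\omega)$ be the probability that $|a_\omega^\top\zeta|>M$ when $\zeta$ is uniform on $P_G$. Put $\kappa=1/(2M(M+1))$, so that $1-2\kappa M=M/(M+1)$. Draw $\xi$ uniformly from $2P_G$ and set

$$U=\{\omega:q_G(\omega)>\epsilon\}\ \cup\ \{\omega:a_\omega^\top\xi\ge1-\kappa M\}.$$

Fix $w\in\mathcal W$. With probability at least $e^{-d}$, $G$ avoids $A_w^+$. In that case $w\in P_G$, so $w+\kappa P_G\subset2P_G$. The event $\xi\in w+\kappa P_G$ then has probability exactly $(\kappa/2)^d$, whatever $G$ is.

Condition on these two events. Now $G$ is a Poisson process on $\Omega\setminus A_w^+$, and given $G$, the point $\zeta=(\xi-w)/\kappa$ is uniform on $P_G$. The Mecke formula [14, Theorem 4.1] and Lemma 3 give

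$$\frac dt\,\mathbb E\int_{\Omega\setminus A_w^+}q_G\,d\nu=\mathbb E\sum_{\omega\in G}q_{G\setminus\{\omega\}}(\omega)\le d. \tag{6}$$

Therefore $\mathbb E\int_\Omega q_G\,d\nu\le2t$, and the first part of $U$ has expected mass at most $2t/\epsilon$. A point of the second part lies in $A_w^+$ or has $|a_\omega^\top\zeta|>M$. By (6), that part has expected mass at most $2t$. So $\mathbb E\,\nu(U)\le4t/\epsilon$.

A point of $A_w\setminus U$ has $q_G(\omega)\le\epsilon$ and $a_\omega^\top\zeta<-M$. So $\mathbb E\,\nu(A_w\setminus U)\le\epsilon t$.

By Markov's inequality, both required bounds hold with conditional probability at least $1/2$. Their unconditional probability is at least $\frac12(\kappa/(2e))^d\ge(44M^2)^{-d}$. Averaging over $w\in\mathcal W$ gives the required $U$. ∎

We now use two classical facts.

- **VC packing** [15, Theorem 2.6.7]. Consider functions on a finite set, bounded pointwise in modulus by $E$, whose subgraphs have VC dimension at most $d+1$. For $0<\gamma\le1$, a $\gamma\|E\|_2$-separated family of them has at most $(2/\gamma)^{Cd}$ members.
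- **Dudley's inequality** [16, Theorem 8.1.6]. Consider a centred process with subgaussian increments, vanishing at a point from which all indices are within distance $r$. With probability at least $1-2e^{-s}$, its supremum is at most $C\int_0^r\sqrt{\ln\mathcal N(\varepsilon)}\,d\varepsilon+Cr\sqrt s$, where $\mathcal N$ is the covering number.

**Proposition 5.** *Fix finitely many $x_j\in\mathbb R^d$, numbers $b_j\ge0$, and $M\ge2$. Let $\phi_j:\mathbb R\to[-2,2]$ be continuous and nondecreasing, with $\phi_j(0)=0$ and*

$$\max\big\{|\phi_j(-\Delta/M)|,\ |\phi_j((1+1/M)\Delta)|\big\}\le18M\,(|\phi_j(\Delta)|+b_j)\quad\text{for all }\Delta. \tag{7}$$

*Write $\Phi(w)=(\phi_j(w^\top x_j))_j$.*

*(a) Let $r>0$ with $r\ge\|b\|_2$, and let $0<\eta\le1$. Every $\eta r$-separated subset of $\{\Phi(w):\|\Phi(w)\|_2\le r\}$ has at most $(M/\eta)^{Cd}$ members.*

*(b) Let $\chi_j$ be 2-Lipschitz on $[-2,2]$ with $\chi_j(0)=0$, and let $\epsilon_j$ be independent random signs. Then*

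$$\Theta=\sup_w\Big\{\sum_j\epsilon_j\chi_j(\Phi_j(w))-\frac{\|\Phi(w)\|_2^2}{48}\Big\}\quad\text{satisfies}\quad \mathbb E\,e^{c\Theta}\le e^{C(d\ln M+\|b\|_2^2)}.$$

*Proof.* (a) Let $\Omega$ consist of the triples $\omega=(j,\sigma,s)$, with $\sigma=\pm1$ and $0<s\le2$, such that $|\phi_j(\sigma\theta)|\ge s$ for some $\theta>0$. Let $\theta_\omega>0$ be the least such $\theta$, and put $a_\omega=\sigma x_j/\theta_\omega$. Let $\nu$ have density $2s$ in $s$ for each pair $(j,\sigma)$.

The part of $A_w$ with index $j$ has mass exactly $\Phi_j(w)^2$. By (7), every $(j,\sigma,s)\in A_w^+$ has $s\le18M(|\Phi_j(w)|+b_j)$. So $\|\Phi(w)\|_2\le r$ implies

$$\nu(A_w^+)\le2(18M)^2\sum_j(|\Phi_j(w)|+b_j)^2\le t,\qquad\text{where }t=8(18M)^2r^2.$$

Apply Lemma 4 to a set $\mathcal W$ whose image under $\Phi$ is separated as in the statement, with $\epsilon=\eta^2r^2/(64t)$. Let $E_j^2$ be the mass of the part of $U$ with index $j$. Then $\|E\|_2\le CM^2r/\eta$. For a fraction at least $(44M^2)^{-d}$ of $\mathcal W$,

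$$\sum_j\big(|\Phi_j(w)|-E_j\big)_+^2\le\sum_j\big(\Phi_j(w)^2-E_j^2\big)_+\le\nu(A_w\setminus U)\le(\eta r/4)^2.$$

For these $w$, clip coordinate $j$ of $\Phi(w)$ to $[-E_j,E_j]$. The clipped vectors are $\eta r/2$-separated and have envelope $E$.

Each clipped coordinate is a continuous nondecreasing function of $w^\top x_j$. Membership of a point in the subgraph is therefore a condition $w^\top x_j>\theta$, with $\theta\in[-\infty,\infty]$ independent of $w$. The subgraphs thus have VC dimension at most $d+1$. VC packing with $\gamma=c\eta^2/M^2$ proves (a).

(b) Put $V_0=d\ln M+\|b\|_2^2$ and fix $s\ge0$. For $l\ge0$ let $r_l^2=4^l(V_0+s)$, and let $r_{-1}=0$. By (a) and Dudley's inequality, with probability at least $1-2e^{-s-l}$,

$$\sup_{\|\Phi(w)\|_2\le r_l}\ \sum_j\epsilon_j\chi_j(\Phi_j(w))\le Cr_l\sqrt{V_0+s+l}.$$

So, with probability at least $1-4e^{-s}$,

$$\Theta\le\sup_{l\ge0}\Big\{Cr_l\sqrt{V_0+s+l}-\frac{r_{l-1}^2}{48}\Big\}\le C'(V_0+s).$$

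Integrating this tail proves (b). ∎

### 5.3 Convergence theorem

**Theorem 6.** *There are universal constants $c,C>0$ such that the following holds. Let $f$ be any link, $4\le d\le m$ and $0<\delta\le1/8$, and put*

$$\varepsilon^*=\min\Big\{1,\ \frac{d\ln M_f(m/d)+\ln(1/\delta)}m\Big\}.$$

*In the well-specified model of Section 2,*

$$c\,\varepsilon^*\le\mathcal R_f(m,d,\delta)\le C\,\varepsilon^*.$$

*The upper bound is attained by $p_{\hat w}$, where $\hat w$ is the output of TCP.*

The proof is in the Appendix. With Lemma 2 and Section 4.2, it yields:

**Corollary 7.** *The bound $\mathcal R_f(m,d,\delta)\le C_f\,(d+\ln(1/\delta))/m$ holds for some $C_f<\infty$ and all $m,d,\delta$ as above if and only if $f$ is doubling. It holds for the calibrated Hinge, logistic, probit, Cauchy and Student links. For fixed $\delta$ and large $m/d$, the other two examples of Section 4.2 have rates $\frac dm\ln\frac md$ and $\frac dm\ln\ln\frac md$.*

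These bounds transfer to Bayes rule. Where thresholding $p_{\hat w}$ and $p_{w^*}$ at $1/2$ gives different labels, $|2p_{w^*}-1|\le\sqrt8\,h(p_{w^*},p_{\hat w})$. The excess classification error of TCP is therefore at most $C\sqrt{\varepsilon^*}$ with probability at least $1-\delta$. If $|2p_{w^*}-1|\ge\gamma$ almost surely, this improves to $C\varepsilon^*/\gamma$.

## 6 Conclusion

For a known link and a well-specified linear model, the distribution-free cost of learning the posterior is governed by one feature of the link: its sharpest detectable step. Heavy tails and a non-concave likelihood do not by themselves slow learning, and the calibrated Hinge link of [1] admits the parametric rate. Smoothness and strict monotonicity, on the other hand, do not guarantee that rate.

We have not treated misspecified models or running time. In particular, we make no claim that SLND attains these rates.

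## 7 Appendix: proof of Theorem 6

The proof has five blocks: testing, corrupted constraints, correction, projection, and the lower bound. The parameters $N,M,V,k,k',n$ are those of Section 3.3. We use Chernoff's bounds in the following form: if $Y$ is a sum of independent $[0,1]$-valued variables, then

$$\Pr(Y>2\,\mathbb EY+s)\le e^{-s},\qquad \Pr(\mathbb EY>2Y+2s)\le e^{-s}. \tag{8}$$

### • Testing

**Lemma 8.** *Let $S$ consist of $n\le m$ examples, let $w_S=$ TEST$(S)$, and let $s\ge0$. With probability at least $1-e^{-s}$,*

$$\sum_{x_j\in S}\lambda\big(p_{w^*}(x_j),p_{w_S}(x_j)\big)+n\,\mathbb E_{x\sim\mu}D\big(p_{w^*}(x),p_{w_S}(x)\big)\le C(d\ln M+s).$$

*Proof.* Write $p_j=p_{w^*}(x_j)$, $v_j=v(p_j)$ and $u_j(w)=u(p_j,p_w(x_j))$. Define

$$Z(w)=\sum_j(y_j-p_j)u_j(w),\qquad \Lambda(w)=\sum_j\lambda(p_j,p_w(x_j)),\qquad Q(w)=\sum_jv_ju_j(w)^2.$$

Let $\bar Q(w)=\mathbb EQ(w)$ for each fixed $w$, and let

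$$\Gamma=\sup_w\{Z(w)-Q(w)/4+\bar Q(w)/8\}.$$

We have $T(w^*,w)=Z(w)-\Lambda(w)$, and $\Lambda\ge Q/2$ by (2). Hence

$$T(w^*,w)\le\Gamma-\Lambda(w)/2-\bar Q(w)/8\qquad\text{for all }w. \tag{9}$$

Almost surely, every observed label has positive probability under $w^*$. Then $T(w,w')\to T(w^*,w')$ as $w\to w^*$, uniformly in $w'$, so the restriction to $\mathbb Q^d$ costs nothing. The definition of $w_S$ gives

$$T(w_S,w^*)\le\sup_wT(w^*,w)+1\le\Gamma+1.$$

By antisymmetry and (9), $\Lambda(w_S)/2+\bar Q(w_S)/8\le2\Gamma+1$. Moreover $D(p,q)\le9v(p)u(p,q)^2$ by (2). By Markov's inequality, it remains to prove

$$\mathbb E\,e^{c\Gamma}\le e^{Cd\ln M}. \tag{10}$$

Given the sample, draw independent $y_j'\sim\text{Bernoulli}(p_j)$ and $\beta_j\sim\text{Bernoulli}(v_j)$. Put $\sigma_j=y_j-y_j'$ and $I_j=\sigma_j^2+\beta_j$, so that $\mathbb E[I_j\mid x_j]=3v_j$. Define

$$\chi_j(r)=\sigma_jr+\Big(\frac{I_j}{48}-\frac{\beta_j}4\Big)r^2,\qquad X_j(w)=\chi_j(u_j(w)),\qquad W(w)=\sum_jI_ju_j(w)^2.$$

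Each $\chi_j$ is 2-Lipschitz on $[-2,2]$. Since $\mathbb EW=3\bar Q$, for every $w$,

$$Z-\frac Q4+\frac{\bar Q}8=\mathbb E\Big[\sum_j(X_j-\mathbb EX_j)-\frac{W+\mathbb EW}{48}\ \Big|\ S\Big].$$

Let $X_j',W'$ come from an independent copy of all the variables. By Jensen's inequality, for $\theta>0$,

$$\mathbb E\,e^{\theta\Gamma}\le\mathbb E\exp\Big(\theta\sup_w\Big\{\sum_j(X_j-X_j')-\frac{W+W'}{48}\Big\}\Big).$$

Exchanging the $j$-th tuple of variables with its copy changes the sign of $X_j-X_j'$ and preserves $W+W'$. We may therefore insert independent random signs $\epsilon_j$. Splitting the supremum and applying Cauchy–Schwarz gives

$$\mathbb E\,e^{\theta\Gamma}\le\mathbb E\exp\Big(2\theta\sup_w\Big\{\sum_j\epsilon_jX_j(w)-\frac{W(w)}{48}\Big\}\Big).$$

Condition on everything except the signs. Only indices in $J=\{j:I_j\ge1\}$ contribute. They have $v_j>0$ almost surely, and $W\ge\sum_{j\in J}u_j^2$. For $j\in J$, put

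$$\phi_j(\Delta)=u\big(p_j,f(w^{*\top}x_j+\Delta)\big),\qquad b_j=\min\{1,(Nv_j)^{-1/2}\}.$$

Then $u_j(w)=\phi_j((w-w^*)^\top x_j)$, and (7) follows from Lemma 1 and (2). For a small universal $\theta$, Proposition 5(b) gives

$$\mathbb E\,e^{\theta\Gamma}\le e^{Cd\ln M}\ \mathbb E\exp\Big(C\sum_j\mathbf 1_{j\in J}\,b_j^2\Big).$$

The last summands are independent and lie in $[0,1]$. Each has mean at most $3/N$, because $\Pr(j\in J\mid x_j)\le3v_j$. Their total mean is at most $3n/N\le3d$. The last expectation is thus at most $\exp(3(e^C-1)d)$, which proves (10). ∎

### • Corrupted constraints

The next lemma adapts the Helly compression argument of [17] and the block argument of [9].

**Lemma 9.** *Let two "true" lists consist together of $2n$ i.i.d. closed convex sets containing $w^*$. Let $\operatorname{viol}(w)$ be the probability that such a set excludes $w$. Let $k\ge d$ and $n\ge3k$. Run REPAIR$_k$ on two observed lists, the first of which is independent of the second true list.*

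*Outside an event of probability $2e^{-k}$, the following holds: if each observed list differs from the corresponding true list in at most $k$ positions, then the output has $\operatorname{viol}\le Ck/n$.*

*Proof.* For a set $I$ of blocks of the first true list, let $w_I$ be the least-norm point common to their sets, with $w_\emptyset=0$.

Every set $G$ of blocks has a subset $I$ with $|I|\le d$ and $w_I=w_G$. This is clear if $w_G=0$. Otherwise, the sets in $G$ and the open ball of radius $\|w_G\|$ have no common point. By Helly's theorem, at most $d+1$ of them already have none, and the ball must be among these. Uniqueness of least-norm points gives the claim.

Fix $I\subset G$ with $|I|\le d$ and $|G|=2k$. The blocks of $G\setminus I$ contain at least $n/6$ sets, all independent of $w_I$. The probability that they all contain $w_I$ while $\operatorname{viol}(w_I)>26k/n$ is at most $e^{-26k/6}$. There are at most $3^{3k}$ pairs $(I,G)$. So, outside probability $e^{-k}$, every $G$ of size $2k$ has $\operatorname{viol}(w_G)\le26k/n$. If at most $k$ positions are corrupted, one such $w_G$ is recorded.

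At most $8^k$ points are recorded, and they are independent of the second true list. Let $Y(w)$ count the sets of that list which exclude $w$. By (8) with $s=4k$, outside probability $e^{-k}$ all recorded points satisfy

$$Y(w)\le2n\operatorname{viol}(w)+4k,\qquad n\operatorname{viol}(w)\le2Y(w)+8k.$$

The observed counts differ from $Y$ by at most $k$. The selected point therefore has $\operatorname{viol}\le Ck/n$. ∎

### • Correction

**Lemma 10.** *For $r\in[0,1]$, let $\pi_r(p)=\operatorname{median}\{2p-1,r,2p\}$. For all $p,q\in[0,1]$,*

$$h^2(p,\pi_r(p))\le2D(p,r),\qquad |\pi_r(p)-\pi_r(q)|\le36\big(D(p,r)+\lambda(p,q)\big).$$

*Proof.* Put $v=v(p)$. The point $\pi_r(p)$ lies between $p$ and $r$, and within $\min\{p,1-p\}\le2v$ of $p$. If $v=0$, it equals $p$. Otherwise (2) gives

$$h^2(p,\pi_r(p))\le\frac{(\pi_r(p)-p)^2}{2v}\le2D(p,r).$$

For the second inequality, note that $\pi_r$ is 2-Lipschitz. There are three cases.

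- If $|q-p|\ge v/4$, then (2) gives $\lambda(p,q)\ge|q-p|/18$.
- If $|q-p|<v/4\le|r-p|$, then $D(p,r)\ge v/16$, while the left-hand side is at most $v/2$.
- If both $|q-p|$ and $|r-p|$ are below $v/4$, then $\pi_r(p)=\pi_r(q)=r$, because $v\le\min\{p,1-p\}$. ∎

We now prove the upper bound. If $n<3k'$, then $m\le CV$ and the bound follows from $H^2\le1$. Otherwise put $s=\ln(13/\delta)\le CV$. Below, the constants $C$ do not depend on $C_0$.

Apply Lemma 8 to $S_1,S_2,S_3$, and condition on $S_1$. Write $D(x)=D(p_{w^*}(x),p_{\hat w_1}(x))$, so that $\mathbb E_xD(x)\le CV/n$.

The true lists of the correction stage are obtained by replacing $\hat w_2$ and $\hat w_3$ with $w^*$. Their sets are i.i.d. and contain $w^*$. Since the thresholds are uniform,

$$\operatorname{viol}(w)=\mathbb E_x|g_w(x)-g_{w^*}(x)|.$$

The first observed list depends only on $S_1$, $S_2$ and the thresholds of $S_2$. It is thus conditionally independent of the second true list.

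Given the examples, the positions of list $i\in\{2,3\}$ are corrupted independently. By Lemma 10, position $j$ is corrupted with probability

$$|g_{w^*}(x_j)-g_{\hat w_i}(x_j)|\le36\Big(D(x_j)+\lambda\big(p_{w^*}(x_j),p_{\hat w_i}(x_j)\big)\Big).$$

The terms $D(x_j)$ sum to at most $CV$ by (8). The terms $\lambda$ sum to at most $CV$ by Lemma 8. A further use of (8) bounds the number of corruptions in each list by $CV$, which is at most $k$ when $C_0$ is large.

Lemma 9 now gives $\operatorname{viol}(\tilde w)\le Ck/n$. By the triangle inequality, Lemma 10 and $h^2(p,q)\le|p-q|$,

$$H^2(p_{w^*},g_{\tilde w})\le4\,\mathbb E_xD(x)+2\operatorname{viol}(\tilde w)\le Ck/n. \tag{11}$$

### • Projection

Condition on the first two stages. An observed set of the third stage excludes a fixed $w$ with probability $H^2(g_{\tilde w},p_w)$. Define the corresponding true set to be the observed set if it contains $w^*$, and $\mathbb R^d$ otherwise.

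By (11) and (8), each list has at most $Ck\le k'$ corruptions when $C_0$ is large. Lemma 9 gives

$$H^2(g_{\tilde w},p_{\hat w})\le\operatorname{viol}(\hat w)+H^2(g_{\tilde w},p_{w^*})\le Ck'/n.$$

Together with (11), this bounds $H^2(p_{w^*},p_{\hat w})$ by a universal multiple of $V/m$. Also $\ln M\le2\ln M_f(N)$.

We used Lemma 8 three times, (8) six times and Lemma 9 twice. Since $k\ge s$ for large $C_0$, the total failure probability is at most $13e^{-s}=\delta$. This proves the upper bound.

### • Lower bound

The argument hides a small bump among many points in convex position, in the spirit of [7]. We first find an integer $L\ge4$ with $\ln L\ge c\ln M_f(N)$, vectors $\xi_j,\omega_j\in\mathbb R^4$ for $j\le L$, and numbers $p$ and $0<a\le v=v(p)$, such that

$$|f(\omega_i^\top\xi_i)-p|=a,\qquad |f(\omega_i^\top\xi_j)-p|\le\frac aL\quad(j\ne i),\qquad \frac{Na^2}v\ge\frac{L\ln L}{32}. \tag{12}$$

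If $M_f(N)\le16$, take $L=4$, $p=1/2$, $a=1/4$ and the standard basis as the $\xi_j$. Choose $\omega_i$ to give posterior $3/4$ at $\xi_i$ and $1/2$ at the other three points.

Otherwise, take a step $(z,t)$ of order $M'\ge\max\{16,M_f(N)/2\}$, with its $a$ and with $p=f(z)$. Let $L=\lfloor\sqrt{M'}\rfloor$ and $\xi_j=(1,j,j^2,0)$, and choose $\omega_i$ so that

$$\omega_i^\top\xi_j=z+t-t(j-i)^2.$$

For $j\ne i$, this score lies between $z$ and $z-M't$. So (1) implies (12).

Place $\ell=\lfloor d/4\rfloor$ copies of this configuration on disjoint groups of coordinates. Give each of the $\ell L$ points the mass

$$\alpha=\frac{v\ln L}{8ma^2}.$$

Their total mass is at most $1$ by (12), and the remainder goes to the origin. Let $w^*$ equal $\omega_{i_g}$ on group $g$, where the indices $i_g$ are independent and uniform.

Fix a group $g$ and all the other indices. Compare the law of the sample with the law in which every posterior of group $g$ is replaced by $p$. Bounding the Kullback–Leibler divergence of each label by its $\chi^2$ divergence, the total divergence is at most

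$$\frac{m\alpha}v\Big(a^2+L\cdot\frac{a^2}{L^2}\Big)\le\frac{\ln L}4.$$

By Fano's inequality, any guess of $i_g$ is wrong with probability at least $1-\frac14-\frac{\ln2}{\ln L}\ge\frac14$.

For $i\ne i'$, the two posteriors at $\xi_i$ differ by at least $3a/4$, and their average $\bar p$ has $v(\bar p)\le2v$. Since $h^2\ge\lambda/2$, the two hypotheses are at squared Hellinger distance at least

$$\frac{\alpha a^2}{32v}=\frac{\ln L}{256m}$$

on group $g$.

Given any estimator $\hat p$, guess each $i_g$ by the nearest hypothesis on group $g$. Every wrong guess contributes at least $\ln L/(1024m)$ to $H^2(p_{w^*},\hat p)$. The fraction of wrong guesses has mean at least $1/4$, so it is at least $1/8$ with probability at least $1/7>\delta$. Therefore

$$\mathcal R_f(m,d,\delta)\ge c\,\frac{d\ln M_f(N)}m. \tag{13}$$

For the confidence term, let $x=e_1$ with probability $\alpha'=\min\{1/2,\ln(1/\delta)/(4m)\}$, and $x=0$ otherwise. Take two parameters with posteriors $1/4$ and $3/4$ at $e_1$. Their squared Hellinger distance is at least $c\alpha'$.

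With probability $(1-\alpha')^m\ge\sqrt\delta>2\delta$, the point $e_1$ is never drawn, and the data then have the same law under both parameters. Under one of them, the estimator is off by at least half their distance with probability greater than $\delta$. Hence

$$\mathcal R_f(m,d,\delta)\ge c\min\{1,\ \ln(1/\delta)/m\}.$$

Combining this with (13) completes the proof of Theorem 6. ∎
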